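# Bounded Incentive Ratio Makes Prediction Effective in Deterministic $k$-Facility Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms without money that place $k$ facilities for $n$ agents in a metric space so as to minimize the social cost. For two facilities on a line, Lu, Luo and Zhang showed that prediction is nearly useless under exact strategy-proofness: bounded robustness forces consistency $\Omega(n)$. We ask what happens when a lie may lower an agent's cost, but only by a bounded factor, the incentive ratio.

This relaxation alone does not remove the linear barrier. For $k\ge2$, any finite incentive ratio forces an approximation ratio of at least $\lfloor (n-k+1)/2\rfloor$, unless the space is uniformly disconnected. In uniformly disconnected spaces both ratios can be constant.

Together with prediction, it does remove the barrier. For two facilities on a line, incentive ratio $5$ permits $1$-consistency with robustness $O(n^2)$. Our main result covers every metric space, every $k$ and every $\varepsilon\in(0,1]$. Given predicted facility locations, an anonymous mechanism with incentive ratio $O(1/\varepsilon)$ costs, on every profile, at most $1+\varepsilon$ times as much as the predicted facilities and at most $O(n/\varepsilon)$ times the optimum. For fixed $\varepsilon$ and $k\ge 2$, this robustness has optimal order in every space that is not uniformly disconnected.

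## 1 Introduction

In a facility game, agents report their locations and a mechanism opens $k$ facilities. An agent pays her distance to the nearest facility, and the designer wants the sum of these distances, the social cost, to be small. A mechanism is strategy-proof if lying never lowers an agent's cost.

Deterministic strategy-proof mechanisms are weak once $k\ge2$. On a line, the best approximation ratio for two facilities is $n-2$ when $n\ge5$. No bounded ratio is possible for two facilities on a star, or for anonymous mechanisms with three or more facilities on a line [7].

We ask which of these obstacles come from insisting that lying gains exactly nothing. A mechanism has *incentive ratio* at most $\alpha$ if an agent's truthful cost is at most $\alpha$ times her cost after any lie. Strategy-proofness is the case $\alpha=1$. Every finite $\alpha$ is a real constraint: an agent who can obtain a facility at her own location by lying must also obtain it truthfully.

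### 1.1 Characterization of the linear barrier

We first determine where the linear lower bound holds. Fix $k\ge2$ and a metric space, and consider deterministic mechanisms with finite incentive ratio. Their best approximation ratio is $O(1)$ if the space is uniformly disconnected, meaning that it is an ultrametric up to a constant distortion. In every other space it is $\Theta(n)$ (Corollary 1).

The second case includes the line, the integers, continuous networks and Euclidean spaces. The lower bound allows the incentive ratio to grow arbitrarily fast with $n$.

### 1.2 Mechanism design with prediction

The *consistency* of a mechanism with prediction is its ratio when the prediction is correct. Its *robustness* is its ratio for arbitrary predictions. Xu and Lu [18] asked whether two facilities on a line admit consistency $o(n)$ with bounded robustness. Lu, Luo and Zhang [11] answered no for deterministic strategy-proof mechanisms.

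Thus neither prediction nor a bounded incentive ratio helps separately. We show that they help together. For deterministic mechanisms with two facilities on a line, the best ratios are as follows.

| | No prediction | Correct prediction, bounded robustness |
|---|---|---|
| Strategy-proof | $\Theta(n)$ [7, 12, 16] | $\Theta(n)$ [11, 18] |
| Incentive ratio at most $\alpha$, for any fixed $\alpha\ge5$ | $\Theta(n)$ (Theorem 1) | $1$ (Theorem 2) |

Our main result, Theorem 3, holds for every $k$ and every metric space. It needs only a predicted set $P$ of facilities. With incentive ratio $O(1/\varepsilon)$, it guarantees social cost at most
$$\min\{(1+\varepsilon)\,SC(P,\mathbf x),\ O(n/\varepsilon)\,OPT(\mathbf x)\}$$
on every profile $\mathbf x$, so the guarantee degrades gradually with the prediction error. The hidden constants are large, but do not depend on $n$, $k$ or the space.

The incentive ratio in Theorem 3 cannot be brought close to $1$. For $k\ge3$ on a line, no anonymous mechanism with incentive ratio at most $1.48$ has bounded robustness (Theorem 4). This strengthens the impossibility theorem of Fotakis and Tzamos [7], which is the case $\alpha=1$.

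### 1.3 Related works

Procaccia and Tennenholtz [16] introduced approximate mechanism design for facility games. Lu, Sun, Wang and Zhu [12] proved the first linear lower bound for two facilities. Our lower bound uses their idea of moving two large groups against a single agent. What is new is that it needs only a finite incentive ratio and chains of short steps, and that it covers every $k\ge2$.

Randomization is another way around the barrier. It gives ratio $4$ for two facilities [12] and ratio $n$ for any $k$ on a line [8]. Recent work improves the two-facility bound [13] and gives new mechanisms for three facilities on a line [2, 9]. These mechanisms are strategy-proof in expectation, while ours use no randomness. Facility games with prediction are also studied in [1, 3].

The term incentive ratio comes from work on markets [4]. A multiplicative relaxation was studied for the obnoxious facility game in [15], and an additive one for facility location in [17].

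The nested nets in Section 4 are a standard tool; see [10]. The mechanism in Section 5 borrows the greedy descent through balls from the online median algorithm [14], and is related to greedy $k$-median algorithms on trees [5]. Those works do not consider incentives.

## 2 Preliminaries

Let $(X,d)$ be a metric space. Agents and facilities may be anywhere in $X$. A *mechanism* $f$ maps each profile $\mathbf x\in X^n$ to a nonempty set of at most $k$ points. All mechanisms are deterministic, and $n\ge k+1$. A mechanism is *anonymous* if permuting the reports does not change its output.

Write $SC(F,\mathbf x)=\sum_i d(x_i,F)$, and let $OPT(\mathbf x)$ be its infimum over $|F|\le k$. The approximation ratio of $f$ is at most $\rho$ if $SC(f(\mathbf x),\mathbf x)\le\rho\, OPT(\mathbf x)$ for all $\mathbf x$.

**Definition 1.** A mechanism has *incentive ratio at most* $\alpha\ge1$ if, for every profile $\mathbf x$, agent $i$ and report $y$,
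$$d(x_i,f(\mathbf x))\le\alpha\, d(x_i,f(y,\mathbf x_{-i})).$$

A prediction is public and cannot be manipulated. For a mechanism with prediction, Definition 1 must hold for every fixed prediction, correct or not.

**Definition 2** (see [6]). The space is *uniformly disconnected* with constant $c\in(0,1]$ if every finite sequence $y_0,\dots,y_N$, $N\ge1$, has a step with $d(y_{j-1},y_j)\ge c\,d(y_0,y_N)$.

## 3 A Lower Bound for Every Finite Incentive Ratio

**Theorem 1.** *Let $k\ge2$ and suppose that $X$ is not uniformly disconnected. Every mechanism with finite incentive ratio has approximation ratio at least $m=\lfloor (n-k+1)/2\rfloor$.*

Fixing the prediction shows that the same bound holds for robustness. We prove two lemmas first. Throughout, $f$ has incentive ratio at most $\alpha$.

**Lemma 1.** *If $\mathbf x'$ arises from $\mathbf x$ by moving $j$ agents to $y$, then $d(y,f(\mathbf x'))\le\alpha^j d(y,f(\mathbf x))$. In particular, a facility stays open when an agent moves onto it.*

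*Proof.* Move the agents one at a time. After each move, the agent now at $y$ could report her previous location. Apply Definition 1. ∎

Split the agents into two groups $A,B$ of size at least $m$, one *probe* at a point $o$, and $k-2$ agents occupying a set $E$ of $k-2$ points. Let $\mathbf x(a,b)$ be the profile with $A$ at $a$ and $B$ at $b$.

**Lemma 2.** *Suppose that $f$ has approximation ratio at most $\rho$, with $1\le\rho<m$. Suppose that $a$, $b$ and the points of $E$ are pairwise at least $\sigma$ apart. If $f(\mathbf x(a,b))$ has a facility at distance less than $\sigma/(2\rho)$ from $a$, then that facility is at $a$. The same holds for $b$.*

*Proof.* Let $z$ be such a facility, and suppose that $\eta=d(z,a)>0$. Move the probe to $z$. By Lemma 1, $z$ stays open.

The optimum is now at most $\eta$, so each of the $k$ points of $\{a,b\}\cup E$ has a facility within $\rho\eta<\sigma/2$. The open balls of radius $\sigma/2$ around these points are disjoint, so each contains exactly one facility. Hence $A$ is served by $z$, at cost at least $m\eta>\rho\eta$. This is a contradiction. ∎

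*Proof of Theorem 1.* Suppose that the ratio is at most $\rho$, with $1\le\rho<m$. Put $T=100n^2\alpha^n$.

*Choosing the points.* Since $X$ is not uniformly disconnected, after rescaling $d$ there is a sequence $y_0,\dots,y_N$ with all steps shorter than $1$ and $d(y_0,y_N)=T^{k+1}$. For $2\le j\le k+1$, let $y[j]$ be its first term at distance at least $T^j$ from $y_0$. This distance is less than $T^j+1$.

Let $E=\{y[j]:4\le j\le k+1\}$, and let $U$ be the part of the sequence from $y_0$ to $y[2]$. Walk backwards from $y[3]$ until the first term $a$ with $d(a,U)\le T$, and call this walk $W$. All points of $W$ are more than $T-1$ away from $U$. The points of $E$ are at least $T^4/2$ away from each other and from $U\cup W$.

Choose $b\in U$ with $d(a,b)\le T$. Let $o$ be whichever of $y_0$ and $y[2]$ is farther from $b$. Then $T^2/2\le d(o,b)\le3T^2$.

*A facility is at $a$.* The profile $\mathbf x(y[3],b)$ has optimum at most $3T^2$, so it has a facility within $3\rho T^2$ of $y[3]$. By Lemma 2 with $\sigma=T^3/2$, this facility is at $y[3]$.

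Now move $A$ along $W$. If $A$ has a facility at its location before a step, then it has one within $\alpha^n$ after the step, by Lemma 1. Lemma 2 with $\sigma=T/2$ puts that facility exactly at the new location. By induction, $a\in f(\mathbf x(a,b))$.

*A facility is at $b$.* The profile $\mathbf x(a,o)$ has optimum $0$, so it has a facility at $o$. Move $B$ along $U$ from $o$ to $b$. The same induction gives $b\in f(\mathbf x(a,b))$.

*Counting.* The optimum of $\mathbf x(a,b)$ is at most $nT$. So each of the $k-1$ points of $\{o\}\cup E$ has a facility within $\rho nT\le T^2/100$. These points are at least $T^2/2-T$ away from each other and from $a$ and $b$. Together with $a\ne b$, this gives $k+1$ distinct facilities, a contradiction. ∎

## 4 Facility Games with Prediction

Both mechanisms in this section examine coarser and coarser sets of candidate sites, and stop when some outcome is acceptable to every agent. An agent very close to a site insists on that site. Delaying the stop therefore offers her little. If she can bring the stop forward and obtain a nearby facility, then a rounding of that outcome would have been acceptable soon afterwards.

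### 4.1 Two facilities on a line

Here the prediction is a profile $\tilde{\mathbf x}$, as in [11, 18]. Choose an optimal solution for $\tilde{\mathbf x}$ consisting of two predicted locations $\tilde x_t<\tilde x_{t'}$. Take their distance as the unit of length and the *report* $x_t$ as the origin. If all predicted locations coincide, choose $t$ and the unit arbitrarily.

Let $S$ be the least power of two with $S\ge2n$, and put
$$J=(5/6,\,5/4)=\{x:|x|>5|x-1|\}.$$
There is a stage $s$ for each $s=2^j$, $j\in\mathbb Z$, in increasing order. One *special* stage is inserted just before stage $S$.

- At stage $s$, the candidates are the points $z\in s\mathbb Z$. An agent at $x$ accepts $z$ if $d(x,\{0,z\})\le5s/6$, except that agents in $J$ accept nothing when $1<s<S$.
- At the special stage, the only candidate is $1$. An agent at $x$ accepts it if $|x|\le5S/6$.

> **Mechanism 1**
>
> **Input:** reports $\mathbf x$ and a prediction $\tilde{\mathbf x}$.
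> 1. If there are at most two distinct reports, return them. Call this stage $0$.
> 2. Otherwise find the first stage with a candidate $z$ that everyone accepts, and return $\{0,z\}$. Break ties by a fixed rule.

In step 2, all sufficiently small stages fail and all sufficiently large ones succeed, so a first stage exists.

**Theorem 2.** *For two facilities on a line, Mechanism 1 has incentive ratio at most $5$. It is $1$-consistent and $10n^2$-robust.*

*Proof.* We use one observation.

$(*)$ Suppose that every agent is within $2r$ of $0$ or within $r$ of some fixed point, and let $s\ge3r$ be a power of two. The candidate in $s\mathbb Z$ nearest to that point passes everyone's distance test. So, unless $1<s<S$ and some agent is in $J$, the mechanism stops by stage $s$ and every cost is at most $5s/6$.

*Consistency.* Let the prediction be correct, with at least three distinct locations. Moving the optimal facility at $1$ to $x_i$ raises each other agent's cost by at most $1$. Optimality therefore gives $d(x_i,\{0,1\})\le n-1$, so everyone accepts at the special stage. Agent $t'$ accepts only $z=1$ at stages $s\le1$, and nothing when $1<s<S$. Hence the output is $\{0,1\}$.

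*Robustness.* Assume that $OPT>0$, and let $r\le OPT$ be the largest individual cost in an optimal solution. Agents who share a facility with $t$ in that solution are within $2r$ of $0$, so $(*)$ applies. Let $s$ be the least power of two with $s\ge3r$. If $s\le1$ or $s\ge S$, every cost is at most $5r$. Otherwise $r>1/3$, and $(*)$ at stage $S$ bounds every cost by $5S/6<10nr$.

*Incentive ratio.* Agent $t$ pays nothing, and nobody pays at stage $0$. So assume that the truthful profile has at least three locations. Let another agent at $x$ obtain $\{0,z\}$ by lying, at cost $e$. Her truthful cost is at most $|x|$, so we may assume that
$$|x|>5e,\quad\text{and hence}\quad e=|x-z|.\tag{1}$$

*Case 1: the lie leads to the same stage or a later one.* Suppose that the truthful stage is $s$ and that $z\in s\mathbb Z$. If $e\ge s/6$, her truthful cost is at most $5e$. If $e<s/6$, then $z$ is the only point of $s\mathbb Z$ within $5s/6$ of her, so it is open truthfully.

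If the truthful stage is $s$ and $z\notin s\mathbb Z$, then $z=1$ and $1<s<S$. So $x\notin J$, contradicting (1).

If the truthful stage is special and the outcome changes, then $z\in S\mathbb Z\setminus\{0\}$. So $e\ge S/6\ge|x|/5$, again contradicting (1).

*Case 2: the lie leads to an earlier stage.* At that stage the other agents accept $z$, and she does not. It is not the special stage, since $z=1$ and $|x|>5S/6$ contradict (1). Call it stage $s'\ge0$.

If $1<s'<S$ and $x\in J$, then $z$ is an even integer and $e>3/4$, contradicting (1). So she fails the distance test, that is, $e>5s'/6$. Thus all agents are within $e$ of $\{0,z\}$.

Let $s<6e$ be the least power of two with $s\ge3e$. By $(*)$ her truthful cost is at most $5e$, unless $1<s<S$ and some agent is at a point $y\in J$.

In that remaining case $e>1/3$ and $|x|>5/3$, so the agent at $y$ is someone else. That agent accepts $z$ at stage $s'<s$. Hence $s'\le1$ and $|y-z|\le5s'/6$, and in particular $z>0$. There are three possibilities:

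- $s'\le1/4$, so $z\le5/4$ and $e>1/3$;
- $s'=1/2$, so $z\le3/2$ and $e>5/12$;
- $s'=1$, so $z\le2$ and $e>5/6$.

Each gives $z<4e$, and hence $|x|<5e$. This contradicts (1). ∎

### 4.2 Any number of facilities in any metric space

The prediction is now a nonempty set $P\subseteq X$ with $|P|\le k$.

**Theorem 3.** *For every metric space, every $k$, every prediction $P$ and every $\varepsilon\in(0,1]$, there is an anonymous mechanism $f$ with incentive ratio at most $5120/\varepsilon$ such that, for all $\mathbf x$,*
$$SC(f(\mathbf x),\mathbf x)\le\min\Big\{(1+\varepsilon)\,SC(P,\mathbf x),\ \frac{42000\,n}{\varepsilon}\,OPT(\mathbf x)\Big\}.$$

For example, let $P$ be optimal for a predicted profile $\tilde{\mathbf x}$ with total error $\eta=\sum_i d(x_i,\tilde x_i)$. By the triangle inequality, the first bound is then at most $(1+\varepsilon)(OPT(\mathbf x)+2\eta)$.

The mechanism uses two resolutions: $a$ among the predicted facilities, and $b$ far from them. A budget links the two. Agents near $P$ spend none of it, so they cannot lower the resolution $a$ assigned to a given $b$. Agents far from $P$ already spend the maximum, so they cannot raise it.

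**Nets.** Put $K=8/\varepsilon\ge8$ and $D(x)=d(x,P)$. A *level* is a number $16^j$ with $j\in\mathbb Z$. For $r>0$, let $\langle r\rangle<16r$ be the least level that is at least $r$.

For $Y\in\{X,P\}$, fix sets $Y_s\subseteq Y$, indexed by levels, as follows. Call a set $s$-separated if its points are pairwise at least $s$ apart. Let $Y_1$ be a maximal $1$-separated subset of $Y$. For $s<1$, extend $Y_{16s}$ to a maximal $s$-separated subset of $Y$. For $s>1$, take a maximal $s$-separated subset of $Y_{s/16}$.

These sets shrink as $s$ grows. Every $y\in Y$ is within $s+s/16+\dots<3s/2$ of a point of $Y_s$. So we can fix maps $\pi^Y_s:Y\to Y_s$ such that
$$d(y,\pi_s^Y(y))\le 3s/2,\qquad \pi_s^Y(y)=q\ \text{ whenever } q\in Y_s \text{ and } d(y,q)<s/2.\tag{2}$$

**States.** A *state* is a pair of levels $a\le b$. Its *sites* are the points of $P_a$ and of
$$Q_b=\{z\in X_b: D(z)\ge2Kb\}.$$
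The sets $Q_b$ also shrink as $b$ grows.

A point $x$ *claims* a site $q\in P_a$ if $d(x,q)<a/8$, and claims a site $q\in Q_b$ if $d(x,q)<b/8$. It *accepts* a site $w$ if it claims no other site and one of the following holds:

- $w\in P_a$, $D(x)\le3Kb$ and $d(x,w)\le(1+4/K)D(x)+2a$;
- $w\in Q_b$ and $d(x,w)\le2b$.

In the second case $D(x)\ge Kb$. Hence in both cases
$$d(x,w)\le(1+4/K)D(x)+2a\qquad\text{and}\qquad d(x,w)\le5Kb.\tag{3}$$

A state is *feasible* for $\mathbf x$ if some set of at most $k$ sites contains an accepted site for each agent. We also use a *zero state* $(0,0)$, with $P_0=P$ and $Q_0=X\setminus P$, in which each point accepts only itself.

**The budget.** Suppose that $\mathbf x$ has more than $k$ distinct locations. For a level $b$, let $\lambda_{\mathbf x}(b)$ be the least level $a$ such that
$$\sum_{i:\,D(x_i)>a}\min\{D(x_i),Kb\}\le8Kna.\tag{4}$$
Inequality (4) holds for $a=b$ and is preserved when $a$ grows. It fails for small $a$, because some $D(x_i)$ is positive. So $\lambda_{\mathbf x}(b)$ is well defined. Multiplying $b$ by $16$ multiplies each term by a factor between $1$ and $16$. Therefore
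$$\lambda_{\mathbf x}(b)\le b,\qquad \lambda_{\mathbf x}(b)\le\lambda_{\mathbf x}(16b)\le16\lambda_{\mathbf x}(b).\tag{5}$$

> **Mechanism 2**
>
> **Input:** reports $\mathbf x$, a prediction $P$ and a parameter $\varepsilon$.
> 1. If there are at most $k$ distinct reports, return them. The chosen state is $(0,0)$.
> 2. Otherwise take the least level $b$ for which $(\lambda_{\mathbf x}(b),b)$ is feasible, and choose that state.
> 3. Return a set of sites witnessing feasibility, selected by a fixed choice function.

The least level exists. Small $b$ fail by (3), since there are $k+1$ distinct reports. If $Kb\ge\max_iD(x_i)$, then every agent accepts a nearest point of $P_a$, so $P_a$ is a witness. The mechanism is anonymous.

The analysis rests on rounding points to sites. Let $\nu(w)$ be a nearest point of $P$ to $w$. For a nonzero state $(a,b)$, define
$$R(w)=\begin{cases}\pi_b^X(w)&\text{if }\pi^X_b(w)\in Q_b,\\ \pi^P_a(\nu(w))&\text{otherwise.}\end{cases}$$
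By (2), $R$ fixes every site, and the second line applies whenever $D(w)\le b$.

**Lemma 3.** *At a nonzero state $(a,b)$, the point $x$ accepts $R(w)$ in each of the following cases:*

1. *$d(x,w)\le a/8$;*
2. *$d(x,w)\le b/8$ and $d(x,w)\le2D(x)/K$;*
3. *$x$ accepts $w$ at a state $(a',b')$, possibly zero, with $a'\le a$ and $b'\le b$.*

*In particular, a feasible state stays feasible when its levels are raised.*

*Proof.* *Parts 1 and 2.* Put $\delta=d(x,w)\le b/8$. We first check the claims. If $x$ claims $q\in Q_b$, then $d(w,q)<b/4$, so $R(w)=q$. If $x$ claims $q\in P_a$, then $D(x)<a/8$, so $\delta\le a/8$ under either hypothesis. Thus $d(w,q)<a/4$ and $d(\nu(w),q)<a/2$, and again $R(w)=q$.

Next we check the distances. If $R(w)\in Q_b$, then $d(x,R(w))\le b/8+3b/2\le2b$. Otherwise $D(x)<2Kb+2b\le3Kb$, and
$$d(x,R(w))\le\delta+D(w)+3a/2\le D(x)+2\delta+3a/2.$$
This suffices, since $2\delta\le a/4$ in part 1 and $2\delta\le4D(x)/K$ in part 2.

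*Part 3.* The zero state is covered by part 1, so let $(a',b')$ be nonzero.

Suppose that $w\in Q_{b'}$. Then $d(x,w)\le2b'$ and $D(x)\ge Kb'$. If $b'<b$, part 2 applies. If $b'=b$, then $R(w)=w$, the claims on $Q_b$ are unchanged, and $x$ is too far from $P$ to claim a site of $P_a$.

Suppose that $w\in P_{a'}$. Then $R(w)=\pi_a^P(w)$ and $D(x)\le3Kb'\le3Kb$. The point $x$ claims no site of $Q_b$. For $b'=b$ this is part of the hypothesis, and for $b'<b$ it follows from $D(x)\le3Kb/16$.

If $a'=a$, then $R(w)=w$ and we are done. If $a'<a$, then $2a'\le a/8$, so
$$d(x,R(w))\le(1+4/K)D(x)+a/8+3a/2,$$
as required. Finally, if $x$ claims $q\in P_a$, then $d(x,w)\le2D(x)+a/8<3a/8$. Hence $d(w,q)<a/2$ and $R(w)=q$. ∎

**Lemma 4.** *Let the mechanism choose a nonzero state $(a,b)$ at $\mathbf x$. If a nonzero state $(a^*,b^*)$ is feasible for $\mathbf x$ and $\lambda_{\mathbf x}(b^*)\le a^*$, then $a\le a^*$. In particular, $a\le s$ whenever $(s,s)$ is feasible.*

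*Proof.* Suppose that $a=\lambda_{\mathbf x}(b)>a^*$. By (5), $\lambda_{\mathbf x}$ is nondecreasing and skips no level. So some level $b''$ with $b^*\le b''<b$ has $\lambda_{\mathbf x}(b'')=a^*$. The state $(a^*,b'')$ is feasible by Lemma 3, contradicting the minimality of $b$. ∎

*Proof of Theorem 3.* If $\mathbf x$ has at most $k$ locations, all costs are zero and there is nothing to prove. Otherwise let $(a,b)$ be the chosen state.

*Comparison with the prediction.* By (4),
$$a\le\Big\langle \frac{SC(P,\mathbf x)}{8Kn}\Big\rangle<\frac{2\,SC(P,\mathbf x)}{Kn}.$$
Summing the first bound in (3) gives social cost at most $(1+8/K)SC(P,\mathbf x)=(1+\varepsilon)SC(P,\mathbf x)$.

*Comparison with the optimum.* Take any solution $F^*$, and let $r=\max_i d(x_i,F^*)>0$. Rounding $F^*$ by Lemma 3(1) shows that $(\langle8r\rangle,\langle8r\rangle)$ is feasible. By Lemma 4, $a<128r$. Hence $a\le128\,OPT(\mathbf x)$.

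By (3), agent $i$ pays at most $2a+5\min\{D(x_i),Kb\}$. By (4), the total is at most
$$2na+5(na+8Kna)\le41Kna\le\frac{42000\,n}{\varepsilon}\,OPT(\mathbf x).$$

*Incentive ratio.* Let agent $i$ have truthful cost $C$. Suppose that her lie produces the profile $\mathbf x'$, the state $(a',b')$ and the output $F'$. Let $w\in F'$ be nearest to $x_i$, and put $\delta=d(x_i,w)$. If $(a',b')$ is the zero state, then $\delta>0$, since $\mathbf x$ has more than $k$ locations.

At any nonzero state whose levels are at least $a'$ and $b'$, every other agent accepts a point of $R(F')$, by Lemma 3(3). Such a state is therefore feasible for $\mathbf x$ as soon as $x_i$ accepts $R(w)$.

*Case 1: $w\in P_{a'}$.* Put $a^*=\langle\max\{a',8\delta\}\rangle$ and $b^*=\max\{a^*,b'\}$. The state $(a^*,b^*)$ is feasible by Lemma 3(1).

We claim that $\lambda_{\mathbf x}(b^*)\le a^*$. If $b^*=a^*$, this follows from (5). Otherwise $b^*=b'>0$. Agent $i$ contributes nothing to (4) at $(a^*,b')$, because $D(x_i)\le\delta\le a^*$. The others contribute at most $8Kna'$, by (4) for $\mathbf x'$. This proves the claim, and Lemma 4 gives $a\le a^*$.

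If $a\le a'$ and $\delta<a/8$, then $x_i$ claims $w\in P_a$. So $w$ is open truthfully and $C\le\delta$. Otherwise either $a'<a\le a^*=\langle8\delta\rangle$ or $a\le8\delta$. In both cases $a\le128\delta$, and (3) gives $C\le258\delta$.

In the remaining two cases $w\in Q_{b'}$, and we put $b^*=\langle\max\{b',8\delta\}\rangle$.

*Case 2: $w\in Q_{b'}$ and $D(x_i)\ge Kb^*$.* Let $a^*=\lambda_{\mathbf x}(b^*)$. We claim that $a^*\ge a'$, and may assume that $a'>0$. At $(a^*,b^*)$, agent $i$ truthfully contributes to (4) the largest possible amount, $Kb^*$. So (4) also holds there for $\mathbf x'$, and
$$a^*\ge\lambda_{\mathbf x'}(b^*)\ge\lambda_{\mathbf x'}(b')=a'.$$
By Lemma 3(2), the state $(a^*,b^*)$ is feasible for $\mathbf x$. Hence $b\le b^*$.

If $b\le b'$ and $\delta<b/8$, then $x_i$ claims $w\in Q_b$, and $C\le\delta$. Otherwise $b\le128\delta$, as in Case 1, and (3) gives $C\le640K\delta$.

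*Case 3: $w\in Q_{b'}$ and $D(x_i)<Kb^*$.* Here $b^*>b'$, since $b^*=b'$ would give $D(x_i)\ge2Kb'-b'/8\ge Kb^*$. Thus $b^*=\langle8\delta\rangle<128\delta$. The state $(b^*,b^*)$ is feasible by Lemma 3(1), so $a\le b^*$ by Lemma 4. By (3), $C\le(K+6)b^*\le256K\delta$.

In all cases $C\le640K\delta=(5120/\varepsilon)\delta$. ∎

The next theorem shows that no version of Theorem 3 has incentive ratio close to $1$. It applies to mechanisms with prediction by fixing the prediction. The proof is in Appendix A.

**Theorem 4.** *Let $X=\mathbb R$, $k\ge3$ and $n\ge k+1$. No anonymous mechanism with incentive ratio at most $1.48$ has a finite approximation ratio.*

## 5 Mechanisms for Uniformly Disconnected Spaces

It remains to treat the spaces excluded from Theorem 1. In them no prediction is needed.

Let $X$ be uniformly disconnected with constant $c$. For $x\ne y$, take the infimum of the longest step over all finite sequences from $x$ to $y$, and round it down to a power of two. This defines an ultrametric $u$ with
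$$(c/2)\,d\le u\le d.\tag{6}$$

For $s=2^j$, a *cell of size $s$* is an equivalence class of the relation $u(x,y)\le s$. Cells of different sizes count as different, even if they are equal as sets. The *children* of a cell of size $s$ are the cells of size $s/2$ inside it.

The *score* of a cell is its size times the number of reports in it. Rank the occupied cells by score, breaking ties by a fixed total order on all cells. A parent always ranks above its children. The highest-ranked child of an occupied cell is *heavy*, and its other occupied children are *light*. There are finitely many light cells. Following heavy children down from an occupied cell singles out one reported location, its *end*.

> **Mechanism 3**
>
> **Input:** reports $\mathbf x$.
> 1. Select a cell containing all reports.
> 2. Select the $k-1$ highest-ranked light cells, or all light cells if there are fewer.
> 3. Return the ends of the selected cells.

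**Theorem 5.** *With respect to $u$, Mechanism 3 is strategy-proof and has approximation ratio at most $2$, for every $k$. With respect to $d$, it has incentive ratio at most $2/c$ and approximation ratio at most $4/c$.*

*Proof.* The second statement follows from the first by (6). We use three facts.

(a) *A light cell containing a facility is selected.* The facility is the end of a selected cell, and the descent from that cell passes only through heavy cells. So the light cell is a selected light cell or an ancestor of one, and ancestors rank higher.

(b) *If a cell contains a facility, so does its heavy child.* Go up from the cell to the first light cell, possibly the cell itself. By (a), its end is a facility, and this end lies in the heavy child. If there is no such light cell, use the facility from step 1.

(c) *Let $\mathcal T$ consist of the cells ranked at least as high as a given occupied cell, or of the cells with score at least a given $t>0$. The maximum number of disjoint cells in $\mathcal T$ is one more than its number of light cells.* Indeed, $\mathcal T$ is closed under taking parents and heavy siblings, and its sizes are bounded below. So it is a tree in which each internal node has exactly one heavy child, and both quantities count its leaves.

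*Strategy-proofness.* Suppose that agent $i$ has positive cost. Let $B$ be the largest cell that contains $x_i$ and no facility. It is light by (b), and it is not selected. By (c), there are $k+1$ disjoint cells ranked at least as high as $B$. If one of them contains $x_i$, then it contains $B$, and we replace it by $B$.

A lie cannot raise the score of $B$, and cannot lower the score of a cell that avoids $x_i$. If $B$ becomes empty, it contains no facility. Otherwise it is still light, and the same $k+1$ cells still rank at least as high as $B$. By (c) it is not selected, and by (a) it contains no facility. So her cost does not fall.

*Approximation ratio.* For any solution $F$, the sizes of the cells that contain $x_i$ and avoid $F$ sum to $u(x_i,F)$. Hence the social cost of $F$ equals the total score of all cells avoiding $F$.

Let $\mathcal B$ be the family of maximal occupied cells avoiding the mechanism's output. The mechanism's cost is twice their total score. They are light and not selected.

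Suppose that $j\ge1$ of them have score at least $t>0$. Together with the selected light cells, they give $j+k-1$ light cells with score at least $t$. By (c), there are $j+k$ disjoint cells with score at least $t$, and at least $j$ of these avoid $F$. Integrating over $t$ shows that the total score of $\mathcal B$ is at most the cost of $F$. ∎

**Corollary 1.** *Fix a metric space and $k\ge2$. As $n\to\infty$, the best approximation ratio of deterministic mechanisms with finite incentive ratio is $O(1)$ if the space is uniformly disconnected, and $\Theta(n)$ otherwise. Both upper bounds hold with an incentive ratio independent of $n$.*

*Proof.* Combine Theorems 1 and 5 with Theorem 3, applied with $\varepsilon=1$ and any fixed $P$. ∎

## 6 Conclusion

The two linear lower bounds for deterministic facility games have different causes. The worst-case bound comes from chains of short steps in the space, and it survives every finite incentive ratio. The bound on consistency in [11] disappears at a constant incentive ratio, for any number of facilities in any metric space.

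We have not determined the least incentive ratio at which this happens. For two facilities on a line, $1$ is not enough and $5$ is. It also remains open whether the incentive ratio in Theorem 3 can be made independent of $\varepsilon$, and whether its guarantees can be achieved in polynomial time in general metric spaces.

## References

1. P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou, X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. EC 2022.
2. H. Aziz, S. Mackenzie, M. Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.
3. Z. Barak, A. Gupta, I. Talgam-Cohen. MAC advice for facility location mechanism design. NeurIPS 2024.
4. N. Chen, X. Deng, J. Zhang. How profitable are strategic behaviors in a market? ESA 2011.
5. V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Parallel and efficient hierarchical $k$-median clustering. NeurIPS 2021.
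6. G. David, S. Semmes. *Fractured Fractals and Broken Dreams*, Chapter 15. Oxford University Press, 1997.
7. D. Fotakis, C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2014.
8. D. Fotakis, C. Tzamos. Strategyproof facility location for concave cost functions. *Algorithmica* 76, 2016.
9. J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.
10. R. Krauthgamer, J. R. Lee. Navigating nets: Simple algorithms for proximity search. SODA 2004.
11. P. Lu, Z. Luo, J. Zhang. Design and characterization of strategy-proof mechanisms for two-facility game on a line. arXiv:2404.06252, 2024.
12. P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. EC 2010.
13. M. Ma, B. Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.
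14. R. R. Mettu, C. G. Plaxton. The online median problem. *SIAM Journal on Computing* 32, 2003.
15. M. Oomine, A. Shurbevski, H. Nagamochi. Parameterization of strategy-proof mechanisms in the obnoxious facility game. *Journal of Graph Algorithms and Applications* 21, 2017.
16. A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
17. X. Sui, C. Boutilier. Approximately strategy-proof mechanisms for (constrained) facility location. AAMAS 2015.
18. C. Xu, P. Lu. Mechanism design with predictions. IJCAI 2022.

## Appendix A: Proof of Theorem 4

We use image sets, as in [7, 12]. Suppose that an anonymous mechanism has incentive ratio at most $\alpha=1.48$ and approximation ratio at most $\rho$, where $1\le\rho<\infty$.

Fix $n-2$ agents so that they occupy exactly the $k-1$ points $0,-1,\dots,-(k-2)$. Let $g(a,b)=g(b,a)$ be the output when the other two report $a$ and $b$. The optimum is at most $|a-b|$. Since $k\ge3$, it is also at most $n$.

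Put $I(b)=\bigcup_a g(a,b)$. Then
$$g(a,b)\subseteq I(a)\cap I(b),\qquad d(a,g(a,b))\le\alpha\, d(a,I(b)).\tag{7}$$
Hence $I(b)$ is closed, and $z\in I(b)$ exactly when $z\in g(z,b)$. Also $b\in I(b)$, and every gap of $I(b)$ has length at most $2\rho n$.

Call $a,b$ *close* if $a,b\ge1$ and $|a-b|<1/(2\rho)$. For a close pair, each fixed point has its own facility at distance less than $1/2$. So exactly one facility lies in $(1/2,\infty)$. We denote it by $\gamma(a,b)$. It serves both agents and is within $\rho|a-b|$ of each.

Put $h=1/(10\rho^3)$, and for $b\ge2$ put $L(b)=I(b)\cap[b-h,b+h]$. The choice of $h$ makes every pair to which we apply $\gamma$ close.

**Step 1: $L(b)$ is an interval.** Suppose that $I(b)$ has a gap $(u,v)$ with $u,v\in L(b)$. Take $a_1$ slightly above $u$ and $a_2>a_1$ slightly below $v$. By (7),
$$z=\gamma(a_1,b)\le u,\qquad z'=\gamma(a_2,b)\ge v.$$
The point $w=\gamma(z,z')$ lies in $I(z)\cap I(z')$, and satisfies $w>a_1$ or $w<a_2$. The two cases are symmetric, so assume that $w>a_1$.

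Since $z\in I(a_1)$, we have $\gamma(a_1,z)=z$. By (7), $d(a_1,I(z))\ge(a_1-z)/\alpha$. In coordinates with $z=0$ and $a_1=1$, the set $I(z)$ therefore has a gap $(u_1,v_1)$ with
$$0\le u_1\le1-1/\alpha,\qquad 1+1/\alpha\le v_1\le w.$$

Take any $y$ with $(u_1+\alpha v_1)/(1+\alpha)<y<v_1$. Then $y-u_1>\alpha(v_1-y)$, so (7) forces $\gamma(y,z)\ge v_1$. The agent at $z$ could obtain a facility at $y$ by reporting $y$, so $v_1\le\alpha y$. Letting $y$ decrease to its lower limit gives
$$\frac{1+\alpha-\alpha^2}{\alpha}\le\frac{u_1}{v_1}\le\frac{\alpha-1}{\alpha+1}.$$
For $\alpha=1.48$, the left side exceeds $0.195$ and the right side is below $0.194$. This is a contradiction.

**Step 2: propagation.** Call $a\ge2$ *rightward* if $L(a)$ has a point above $a$, and *leftward* if it has a point below $a$. Let $a$ be rightward, and let $2\le x<a$ with $a-x\le h/(2\rho)$.

By Step 1, we can choose $y\in L(a)$ with $a<y\le a+h/(2\rho)$. Then $\gamma(a,y)=y$, so $a\notin I(y)$. Step 1 gives $L(y)\subseteq(a,\infty)$. Since $\gamma(x,y)\in L(x)\cap L(y)$, the interval $L(x)$ extends beyond $a$.

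Thus $x$ is rightward and $a\in L(x)$. This has two consequences.

- By iteration, every point of $[2,a]$ is rightward.
- No rightward point $a>2$ is leftward. Otherwise some $x$ slightly below $a$ would have both $x\in I(a)$ and $a\in I(x)$, giving two facilities to a close pair.

**Step 3: the contradiction.** Put $b=4+2\rho n$. If $[b,b+1]\subseteq I(b)$, then $b$ is rightward. Otherwise some gap $(u,v)$ of $I(b)$ meets $[b,b+1]$. For $a$ slightly below $v$, (7) gives a facility of $g(a,b)$ in $[v,a+h]$, so $a$ is rightward. In both cases some point at least $b$ is rightward.

The mirror argument gives a leftward point in $[b-1-2\rho n,\,b]=[3,b]$. By the first consequence of Step 2 this point is also rightward, contradicting the second. ∎
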